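# Lossless Distillation: Adaptive Sensing That Keeps the Non-Adaptive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distilled sensing recovers weak sparse signals by abandoning most locations early, and so gives up much of what a uniform survey would have shown. We ask how much of its gain is available when nothing may be given up. A design is called *lossless* if, with the usual energy budget, it reproduces the non-adaptive data up to vanishing total variation error for every signal, sparse or not. For about $n^{1-\beta}$ components of amplitude $\sqrt{2r\log n}$, we show that the recovery boundary for lossless designs is $r=\min\{\beta,(1-\beta)/4\}$. One design attains it without knowing $\beta$ or $r$. We also find the optimal non-discovery exponent, and show that with two steps the boundary is $r=\min\{\beta,1/4\}$.

## 1 INTRODUCTION

In the standard model for sparse recovery, each entry of an unknown vector $\mu\in\mathbb R^n$ is measured independently with unit energy:

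$$X_i\sim\mathcal N(\mu_i,1),\qquad i=1,\dots,n. \tag{1}$$

Let $n^{1-\beta}$ entries equal $\sqrt{2r\log n}$ and let the rest be zero. The false-discovery proportion (FDP) and non-discovery proportion (NDP) can both be made to vanish if $r>\beta$, and not if $r<\beta$. Exact recovery of the support has the boundary $r=(1+\sqrt{1-\beta})^2$ (Butucea et al., 2018).

Haupt et al. (2009, 2011) showed that the same energy goes much further when it is allocated sequentially. Their *distilled sensing* (DS) procedure repeatedly discards locations with negative observations, and it succeeds for every $r>0$. For exact recovery, adaptivity moves the boundary to $r=1-\beta$ (Castro, 2014; Malloy and Nowak, 2014).

These gains come from committing to one task. The data (1) can also be used to estimate a diffuse background, or to answer a question posed after the survey is over. DS leaves most locations poorly measured. Even on its own task it does not always win: in the experiments of Haupt et al. (2009, Fig. 2), uniform sampling is sometimes better at high FDP levels.

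We therefore ask whether an adaptive design can be as informative as (1) *for every signal and every purpose*, and still recover signals that (1) cannot. Asymptotically it can, and we determine exactly when.

Dominance over uniform sampling has been studied for best-arm identification, where it is impossible with two arms (Wang et al., 2023) and possible with three or more (Imbens et al., 2025). Those results compare error exponents for one task in fixed dimension. Our requirement is vanishing deficiency in the sense of Le Cam (1964), which covers all bounded losses at once. The closest earlier work is on sample amplification (Axelrod et al., 2020, 2022).

Section 2 defines lossless designs and explains what amplification gives. Section 3 describes our procedure and Section 4 states the results. Sections 5 and 6 compare the boundaries and discuss what remains open. All proofs are in the Appendix.

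## 2 SPARSE RECOVERY BY LOSSLESS SENSING

We use the observation model of Haupt et al. (2009). A $k$-step design observes

$$X_i^{(j)}=\sqrt{\phi_i^{(j)}}\,\mu_i+Z_i^{(j)},\qquad i\le n,\ j\le k,\qquad \sum_{i,j}\phi_i^{(j)}\le n, \tag{2}$$

with independent standard normal noise. The energies $\phi_i^{(j)}\ge0$ may depend on earlier steps and on auxiliary randomness, which we count as part of the data. The number of steps is finite but may grow with $n$.

A design may take several independent observations of one location in the same step. These are obtained from a single observation with the summed energy, by adjoining auxiliary normal variables and rotating.

A sequence of designs is *lossless on* $\Theta\subseteq\mathbb R^n$ if some statistic $Y$ of its data satisfies

$$\sup_{\mu\in\Theta}\ \mathrm{TV}\big(\mathrm{Law}_\mu(Y),\,\mathcal N(\mu,I_n)\big)\to0. \tag{3}$$

It is *lossless* if this holds with $\Theta=\mathbb R^n$. Any procedure for (1) can then be applied to $Y$. For losses in $[0,1]$ its risk changes by $o(1)$, uniformly over procedures, losses and signals.

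Write $\mathcal S=\{i:\mu_i\ne0\}$. For an estimate $\widehat{\mathcal S}$, let $\mathrm{FDP}=|\widehat{\mathcal S}\setminus\mathcal S|/|\widehat{\mathcal S}|$ and $\mathrm{NDP}=|\mathcal S\setminus\widehat{\mathcal S}|/|\mathcal S|$, with $0/0=0$. For $\beta\in(0,1)$ and $r>0$, put

$$\lambda=\log n,\quad s=n^{1-\beta},\quad a=\sqrt{2r\lambda},\quad \Theta(\beta,r)=\{\mu\in\{0,a\}^n: s/2\le|\mathcal S|\le2s\}.$$

A design *recovers* $\Theta(\beta,r)$ if some estimator has FDP and NDP tending to zero in probability, uniformly over this class.

To gain anything, a lossless design must release energy somewhere. Axelrod et al. (2020, 2022) determined how far a uniform survey can be weakened while still simulating (1). In our units, the energy released is of order $\sqrt n$ for arbitrary $\mu$, and of order $n/\sqrt{s\log n}$ if $\mu$ is known to be $s$-sparse. Both orders are optimal for uniform surveys.

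Spending this energy on the largest observations would give recovery for $r>1/2$ in the first case. In the second it would give $r>(1-\beta)/2$, with (3) holding only for sparse vectors. Our design improves on both boundaries while keeping (3) on all of $\mathbb R^n$.

## 3 LOSSLESS DISTILLATION

Withholding a little energy at a location does harm only if there is signal there. Up to logarithmic factors, we can withhold $w$ from each location of a set $J$ as long as $w^2Q_J\ll1$, where

$$Q_J=\sum_{i\in J}\mu_i^2 .$$

Since $\mu$ is arbitrary, the design must verify that $Q_J$ is small. We call such a check an *audit*. An audit costing $c$ per location can bound $Q_J$ down to about $1/c$. If it finds nothing, about $\sqrt c$ per location can be withheld, which pays for a much stronger audit. The $\sqrt n$ units available from amplification start the process.

The audits use precision sampling (Andoni et al., 2011) with exponential weights (Andoni, 2017). We apply them separately to bins of locations with similar first observations, since very negative locations contain the fewest positive signal components.

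---

**Algorithm 1: Lossless distillation.**

**Input:** Number of steps $2\le k\le\lambda$.

**Initialize:** Draw independent standard exponential variables $\xi_1,\dots,\xi_n$. Set $c^{(1)}=n^{-1/2}\lambda^{-3}$ and $\theta=(1+n^{-1/2}\lambda^{-1})^{-1}$. Multiply every energy below by $\theta$. If a step would exceed the budget, halt with an arbitrary output.

**Survey (step 1):** At every location, observe $A_i$ with energy $1-1/\lambda$ and $V_i^{(1)}$ with energy $c^{(1)}/\xi_i$. The *bins* are the non-empty sets $\{i:-m-1<A_i\le-m\}$, for integers $0\le m\le2\sqrt\lambda$. Set $c_J^{(1)}=c^{(1)}$ for each bin $J$.

**Audits (steps $2,\dots,k-1$):** After each step $j\le k-1$, compute for each bin

$$U_J^{(j)}=\frac{\lambda+\max_{i\in J}|V_i^{(j)}|}{\sqrt{c_J^{(j)}}},\qquad c_J^{(j+1)}=\frac{\lambda^{-6}}{U_J^{(j)}}.$$

If $j+1<k$, observe $V_i^{(j+1)}$ with energy $c_J^{(j+1)}/\xi_i$ at each $i\in J$.

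**Completion and follow-up (step $k$):** Set $w_J=\lambda^{-2}/\min_jU_J^{(j)}$ and $F=\sum_Jw_J|J|$. Observe $B_i$ with energy $1/\lambda-w_J$ if $i$ lies in a bin $J$, and with energy $1/\lambda$ otherwise. Also observe, with energy $\lambda^2$ each, the $\lfloor F/(2\lambda^2)\rfloor$ locations with the largest $A_i$.

**Output:** The vector $Y=\theta^{-1/2}\big(\sqrt{1-1/\lambda}\,A+\sqrt{1/\lambda}\,B\big)$, and the set $\mathcal C$ of locations whose follow-up observation exceeds $\lambda$.

---

By induction $c_J^{(j)}\le1$ and $U_J^{(j)}\ge\lambda$, so $w_J\le\lambda^{-3}$ and all energies are positive. The design depends only on $n$ and $k$.

## 4 MAIN RESULTS

Define

$$\rho(\beta)=\min\Big\{\beta,\frac{1-\beta}4\Big\},\qquad h=\max\big\{0,\ \sqrt r-\sqrt\beta,\ 2\sqrt r-\sqrt{1-\beta}\big\}.$$

We write "w.h.p." for "with probability tending to one". Let $\Pi$ be the prior under which each $\mu_i$ independently equals $a$ with probability $p=n^{-\beta}$, and is zero otherwise. Under $\Pi$, $\mu\in\Theta(\beta,r)$ w.h.p.

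**Theorem 4.1.** *Algorithm 1 is lossless. Moreover, the following hold for every $\epsilon>0$.*

*(i) Let $k\to\infty$, however slowly. If $\rho(\beta)<r\le1-\beta$, Algorithm 1 recovers $\Theta(\beta,r)$ with $\mathrm{NDP}\le n^{-h^2+\epsilon}$ w.h.p. If $r>1-\beta$, then $\mathcal C=\mathcal S$ w.h.p., uniformly over $\Theta(\beta,r)$.*

*(ii) Let $r<1-\beta$. Take any design that is lossless on $\Theta(\beta,r)$, with any number of steps, and any estimator with $\mathrm{FDP}\le1/2$ w.h.p. under $\Pi$. Then $\mathrm{NDP}\ge n^{-h^2-\epsilon}$ w.h.p. under $\Pi$. If $r<\rho(\beta)$, then $\mathrm{NDP}\to1$ in probability.*

Thus uniform sampling is asymptotically inadmissible. One design matches it on every bounded-loss problem and strictly enlarges its recovery region for every $\beta>1/5$. Since $h^2<1-\beta$ in (ii), the exact recovery boundary is $r=1-\beta$, the same as for unrestricted adaptive designs.

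The converse applies even to designs that know $(\beta,r)$ and reproduce (1) only on that class. With enough steps, protecting all of $\mathbb R^n$ therefore costs nothing further.

The value $(1-\beta)/4$ has a simple interpretation. The smallest survey value among the signal components is near $-(\sqrt{1-\beta}-\sqrt r)\sqrt{2\lambda}$, and locations below it can give up energy. Locations above about $\sqrt r\sqrt{2\lambda}$ need a follow-up. The first group is the larger one exactly when $\sqrt{1-\beta}-\sqrt r<\sqrt r$.

With few steps, protecting all of $\mathbb R^n$ does have a price, because the audits must build on one another.

**Theorem 4.2.** *Fix $k\ge2$. Algorithm 1 recovers $\Theta(\beta,r)$ if*

$$r>\min\big\{\beta,\ \max\{2^{-k},(1-\beta)/3\}\big\}.$$

*No lossless $k$-step design recovers $\Theta(\beta,r)$ if*

$$r<\min\big\{\beta,\ \max\{2^{-k},(1-\beta)/4\}\big\}.$$

*In particular, the two-step boundary is $r=\min\{\beta,1/4\}$ for every $\beta$. The $k$-step boundary is $r=2^{-k}$ whenever $\beta\ge1-3\cdot2^{-k}$.*

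Haupt et al. (2009) proved that each step of DS divides the sufficient value of $r$ by nearly two. For lossless designs and very sparse signals, halving at each step after the second is the best possible.

## 5 NUMERICAL COMPARISON

The table evaluates the critical values of $r$.

| $\beta$ | Model (1) | Lossless, $k=2$ | Lossless, $k\to\infty$ | Exact, model (1) | Exact, lossless |
|---|---|---|---|---|---|
| 0.20 | 0.20 | 0.20 | 0.20 | 3.59 | 0.80 |
| 0.43 | 0.43 | 0.25 | 0.1425 | 3.08 | 0.57 |
| 0.75 | 0.75 | 0.25 | 0.0625 | 2.25 | 0.25 |
| 0.90 | 0.90 | 0.25 | 0.025 | 1.73 | 0.10 |

The star field of Haupt et al. (2009) has $(\beta,r)=(0.43,0.4)$. This point is outside the recovery region of (1) and inside that of two-step lossless designs.

The comparison is only asymptotic, and we report no simulations. The powers of $\lambda$ in Algorithm 1 were chosen to keep the proofs short, and at that image size they leave no energy for a follow-up.

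## 6 DISCUSSION

The vanishing error in (3) cannot be replaced by zero. Lemma 7.4 shows that exact reproduction of (1) forces unit energy at every location, which leaves nothing to gain. The same lemma shows that DS is not lossless: under the prior used there, DS drops about half the locations before giving them energy $1/2$.

For components equal to $\pm a$, one can rank by $|A_i|$ and threshold the follow-up observations in absolute value. The positive part of Theorem 4.2 then holds with the same proof. We have not determined the boundary for that class.

For fixed $k\ge3$ and $\beta<1-3\cdot2^{-k}$, the two bounds in Theorem 4.2 can differ, by a factor of at most $4/3$. We leave this gap open, as well as the behavior exactly on the boundaries.

## 7 APPENDIX

Throughout, $n$ is large and $\Phi$ is the standard normal distribution function. We first analyze Algorithm 1. For a bin $J$, let $M_J=\max_{i\in J}|\mu_i|/\sqrt{\xi_i}$.

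**Lemma 7.1.** *Run Algorithm 1 with $\theta=1$ and no halting rule. With probability $1-O(\lambda^{-1/2})$, uniformly in $\mu\in\mathbb R^n$:*

*(a) all audit and follow-up noise variables are at most $\lambda$ in absolute value;*

*(b) $\sum_{i\in J}1/\xi_i\le\lambda^2|J|$ for every bin and for $J=\{1,\dots,n\}$;*

*(c) $Q_J/\lambda\le M_J^2\le\lambda Q_J$ for every bin.*

*Proof.* Part (a) is a union bound over at most $nk$ normal variables. For the rest, condition on $A$. It determines the $O(\sqrt\lambda)$ bins and is independent of $\xi$.

With probability at least $1-1/n$, all $\xi_i\ge n^{-2}$. Also $\mathbb E[\xi_i^{-1};\,\xi_i\ge n^{-2}]\le2\lambda+1$. Markov's inequality and a union bound give (b).

If $Q_J>0$, then $Q_J/M_J^2=Q_J\min_{i\in J}\xi_i/\mu_i^2$ is standard exponential. It lies outside $[1/\lambda,\lambda]$ with probability $O(1/\lambda)$, which gives (c). □

**Theorem 7.2.** *Algorithm 1 is lossless. Uniformly in $\mu\in\mathbb R^n$, w.h.p. it does not halt early and*

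$$F\ge\frac1{9\lambda^{10}}\sum_J\frac{|J|}{\max\{\sqrt{Q_J},\,n^{2^{-k}}\}}. \tag{4}$$

*Proof.* Start with $\theta=1$ and no halting rule, and work on the event of Lemma 7.1. By (a),

$$M_J\le U_J^{(j)}\le M_J+2\lambda\big/\sqrt{c_J^{(j)}}. \tag{5}$$

*Energy used.* The survey and completion use $n-F$, and the follow-up uses at most $F/2$. By (b), the first audit uses at most $\sqrt n/\lambda$. For $j\ge2$ we have $c_J^{(j)}\le\lambda^{-4}w_J$, so the later audits use at most $k\lambda^{-2}F\le F/2$. The total is at most $n+\sqrt n/\lambda$.

*Law of $Y$.* Given the first $k-1$ steps, $B$ is normal with identity covariance. We have $|\sqrt{1/\lambda}-\sqrt{1/\lambda-w}|\le w\sqrt\lambda$. By (5) and (c), $w_J^2Q_J\le\lambda^{-3}$. So the squared distance from the mean of $B$ to $\mu/\sqrt\lambda$ is at most

$$\lambda\sum_Jw_J^2Q_J=O(\lambda^{-3/2}).$$

Replacing $B$ by an independent $\mathcal N(\mu/\sqrt\lambda,I_n)$ vector therefore changes the law of $(A,B)$ by $o(1)$ in total variation. After this replacement, $Y\sim\mathcal N(\mu,I_n)$ exactly.

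*Energy released.* By (5) and (c),

$$U_J^{(1)}\le\sqrt{\lambda Q_J}+2\lambda^{5/2}n^{1/4},\qquad U_J^{(j+1)}\le\sqrt{\lambda Q_J}+2\lambda^4\sqrt{U_J^{(j)}}.$$

Induction gives $U_J^{(j)}\le9\lambda^8\max\{\sqrt{Q_J},n^{2^{-j-1}}\}$. Taking $j=k-1$ proves (4).

*Rescaling.* Multiplying all energies by $\theta$ amounts to running the above on $\sqrt\theta\mu$. The total energy is then at most $n$ w.h.p., so w.h.p. the halting rule is not used, and (4) still holds. The law of the output $Y$ is within $o(1)$ of $\mathcal N(\mu,\theta^{-1}I_n)$. By Pinsker's inequality, this law is within $O(\sqrt n(1-\theta))=o(1)$ of $\mathcal N(\mu,I_n)$. This last step is the amplification argument of Axelrod et al. (2022, Example 3.1). □

**Lemma 7.3.** *Let $x\in[0,1)$ and $g$ be constants with*

$$x^2+\max\Big\{\limsup_n2^{-k},\ \frac{1-\beta-(x+\sqrt r)^2}2\Big\}<g<\min\{\beta,r\}.$$

*Uniformly over $\Theta(\beta,r)$, w.h.p. $\mathcal C\subseteq\mathcal S$ and $|\mathcal S\setminus\mathcal C|\le s\,n^{-(\sqrt r-\sqrt g)^2+o(1)}$.*

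*Proof.* Take the bin $J$ with $m=\lfloor x\sqrt{2\lambda}\rfloor$. Normal tail estimates, with the inequalities of Chebyshev and Markov, give w.h.p.

$$|J|\ge n^{1-x^2-o(1)},\qquad Q_J\le n^{1-\beta-(x+\sqrt r)^2+o(1)}.$$

By (4), at least $n^{1-g+\delta}$ locations are followed up, for some constant $\delta>0$. W.h.p. at most $n^{1-g}+2s$ locations have $A_i>\sqrt{2g\lambda}$, so all of these are followed up. By Lemma 7.1(a), a followed-up location enters $\mathcal C$ exactly when it belongs to $\mathcal S$.

A signal component has $A_i\le\sqrt{2g\lambda}$ with probability at most $n^{-(\sqrt r-\sqrt g)^2+o(1)}$. Markov's inequality completes the proof. □

We turn to arbitrary designs. Let $\mathcal D$ denote all the data, and define

$$T_i^{(j)}=\sum_{l\le j}\phi_i^{(l)},\qquad W_i^{(j)}=\sum_{l\le j}\sqrt{\phi_i^{(l)}}X_i^{(l)},\qquad L_i^{(j)}(b)=e^{bW_i^{(j)}-b^2T_i^{(j)}/2}.$$

We drop the superscript when $j=k$. The likelihood ratio of $\mu$ to $0$ after $j$ steps is $\prod_iL_i^{(j)}(\mu_i)$. Hence, under a product prior, the $\mu_i$ remain independent given the data, with the $i$th prior reweighted by $L_i^{(j)}$.

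To *freeze at level $t$* means to keep in these sums only the steps $l$ with $T_i^{(l)}\le t$. Frozen quantities carry a tilde. Energies are chosen before the corresponding noise is drawn, so the usual exponential martingale gives

$$\mathbb E\big[e^{v(\widetilde W_i-\mu_i\widetilde T_i)}\mid\mu\big]\le e^{v^2t/2},\qquad v\in\mathbb R, \tag{6}$$

after any number of steps.

Suppose a design is lossless on a set of prior probability $1-o(1)$. Then the joint law of $(\mu,Y)$ is within $o(1)$ of the *ideal law*, under which $Y\mid\mu\sim\mathcal N(\mu,I_n)$. Statements in probability about $(\mu,Y)$ may therefore be checked under the ideal law.

**Lemma 7.4.** *Under the prior $\mathcal N(0,I_n)$, a lossless design satisfies*

$$\sum_i\frac{(T_i-1)^2}{1+T_i}=O_P(\sqrt n).$$

*If the distance in (3) is exactly zero on $\mathbb R^n$, then all $T_i=1$ almost surely.*

*Proof.* The ideal law gives $\|\mu-Y/2\|^2=n/2+O_P(\sqrt n)$. Given $\mathcal D$, the $\mu_i$ are independent normal variables with variances $1/(1+T_i)$. So $\|\mu-Y/2\|^2$ stochastically dominates $\sum_i\zeta_i^2/(1+T_i)$ given $\mathcal D$, where the $\zeta_i$ are independent standard normal variables. By Chebyshev's inequality, $\sum_i1/(1+T_i)\le n/2+O_P(\sqrt n)$. Now use $\sum_iT_i\le n$ and the identity

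$$\frac1{1+T}=\frac12-\frac{T-1}4+\frac{(T-1)^2}{4(1+T)}.$$

In the exact case, apply the same identity to $n/2=\mathbb E\|\mu-Y/2\|^2\ge\mathbb E\sum_i1/(1+T_i)$. □

The next lemma is the main tool for the converses. It says that at almost every null location, the true likelihood ratio is close to the one computed from $Y_i$.

**Lemma 7.5.** *Let the $\mu_i$ be iid with a finitely supported law $(p_b)$, which may depend on $n$. Let the design be lossless on a set of prior probability $1-o(1)$. Fix an atom $b$ with $0<|b|\le\sqrt{2\lambda}$ and an interval $H$. Put $\ell(y)=e^{by-b^2/2}$ and $u_i=\log\big(L_i(b)/\ell(Y_i)\big)$. Then*

$$\sum_{i\notin\mathcal S}\min\{u_i^2,1\}=O_P(\lambda^2R),$$

*where, for $Z\sim\mathcal N(0,1)$,*

$$R=\sqrt n+n(1-p_0)+n\Pr(Z\notin H)+\sqrt{\frac n{p_b}\mathbb E\big[\ell(Z)^{-1};Z\in H\big]}+\sup_{y\in H}\frac1{p_b\ell(y)}.$$

*Proof.* Let $N=\{i\notin\mathcal S:Y_i\in H\}$. By the ideal law, $|\mathcal S^c\setminus N|=O_P(R)$, so it suffices to bound the sum over $N$.

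*The budget bounds $\sum u_i$ from below.* We have

$$\sum_{i\notin\mathcal S}u_i=b\sum_{i\notin\mathcal S}W_i-b\sum_{i\notin\mathcal S}Y_i-\frac{b^2}2\sum_{i\notin\mathcal S}(T_i-1).$$

Given $\mu$, the first sum on the right is centered with variance at most $n$. The second is $O_P(\sqrt n)$. The third is at most $|\mathcal S|=O_P(R)$.

For $i\notin\mathcal S$ we have $\mathbb E[L_i(b)\mid\mu]=1$. So w.h.p. every such $i$ satisfies $L_i(b)\le n^2$ and $|Y_i|\le2\sqrt\lambda$, and hence $u_i\le6\lambda$. Removing the terms outside $N$ gives

$$-\sum_{i\in N}u_i\le O_P(\lambda R). \tag{7}$$

*Bayes' rule bounds a truncation of $\sum e^{u_i}$ from above.* Define

$$f(y)=\frac{p_0\mathbf 1_{\{y\in H\}}}{p_b\ell(y)},\qquad \chi_i=\mathbf 1_{\{Y_i\in H\}}\min\{1,\lambda^2e^{-u_i}\},$$

$$D_i=\chi_i\big(e^{u_i}\mathbf 1_{\{\mu_i=0\}}-f(Y_i)\mathbf 1_{\{\mu_i=b\}}\big).$$

Given $\mathcal D$, the $D_i$ are independent. They are also centered, because the posterior odds of $b$ to $0$ are $p_bL_i(b)/p_0$. Under the ideal law,

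$$\mathbb E\big[f(Y_i)^2\mathbf 1_{\{\mu_i=b\}}\big]=\frac{p_0^2}{p_b}\mathbb E\big[\ell(Z)^{-1};Z\in H\big]\le\frac{R^2}n.$$

Since $D_i^2\le\lambda^4+f(Y_i)^2\mathbf 1_{\{\mu_i=b\}}$, it follows that $\sum_iD_i^2=O_P(\lambda^4R^2)$. Also $|D_i|\le\lambda^2R$ always.

Stop the martingale $D_1+\dots+D_i$ when its sum of squares first exceeds $C\lambda^4R^2$. The stopped martingale has second moment at most $(C+1)\lambda^4R^2$. Taking $C$ large shows that $\sum_iD_i=O_P(\lambda^2R)$.

Under the ideal law, the variables $f(Y_i)\mathbf 1_{\{\mu_i=b\}}-\mathbf 1_{\{i\in N\}}$ are iid and centered, with variance at most $R^2/n+1$. Their sum is therefore $O_P(R)$. As $\chi_i\le1$,

$$\sum_{i\in N}\min\{e^{u_i},\lambda^2\}\le\sum_iD_i+\sum_if(Y_i)\mathbf 1_{\{\mu_i=b\}}\le|N|+O_P(\lambda^2R). \tag{8}$$

Finally, $\min\{e^u,\lambda^2\}-1-u\ge\frac13\min\{u^2,1\}$ for all $u\le6\lambda$. Adding (7) and (8) proves the lemma. □

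The last lemma limits how quickly a lossless design can concentrate its energy. Set $\gamma_1=1/2$ and $\gamma_{j+1}=\min\{\beta,\gamma_j/2\}$.

**Lemma 7.6.** *For a lossless design, fixed $j\le k$ and any $\kappa,\epsilon>0$, w.h.p. under $\Pi$,*

$$\#\{i:T_i^{(j)}>1+\kappa\}\le n^{1-\gamma_j+\epsilon}.$$

*Proof.* The law of $T^{(1)}$ does not depend on the prior, so the case $j=1$ follows from Lemma 7.4.

Assume the claim for $j$. Take $0<\epsilon<\gamma_j/2$ and $q=n^{\gamma_j-1-2\epsilon}$. Obtain $\Pi'$ from $\Pi$ by replacing each entry, independently with probability $q$, by a uniform choice from $\{-1,1\}$.

*The first $j$ steps cannot distinguish $\Pi'$ from $\Pi$.* Their likelihood ratio is

$$\Lambda=\prod_i\big(1+q(\Lambda_i-1)\big),\qquad \Lambda_i=\frac{L_i^{(j)}(1)+L_i^{(j)}(-1)}{2\big(1-p+pL_i^{(j)}(a)\big)}.$$

Under $\Pi$, each $\Lambda_i$ is a mean-one martingale in the step index, for the filtration of the data. The increments at different locations are conditionally independent, since the posterior is a product. Freezing at level 2 preserves both properties, so the variables $\widetilde\Lambda_i-1$ are centered and uncorrelated.

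We have $\widetilde\Lambda_i\le2e^{|\widetilde W_i|}$ and $a=O(\sqrt\lambda)$. By (6), $\mathbb E\widetilde\Lambda_i^2\le n^{o(1)}$, and $\max_i\widetilde\Lambda_i\le n^{o(1)}$ w.h.p. Since $nq^2\le n^{-4\epsilon}$, both $q\sum_i(\widetilde\Lambda_i-1)$ and $q^2\sum_i(\widetilde\Lambda_i-1)^2$ are $o_P(1)$. The inequality $\log(1+v)\ge v-v^2$, valid for $v\ge-1/2$, now gives

$$\sum_i\log\big(1+q(\widetilde\Lambda_i-1)\big)\ge-o_P(1).$$

By the induction hypothesis, w.h.p. $\Lambda_i\neq\widetilde\Lambda_i$ at no more than $n^{1-\gamma_j+\epsilon}$ locations. Restoring $\Lambda_i$ lowers each such term by at most $2q\widetilde\Lambda_i$, for a total of at most $n^{-\epsilon+o(1)}$. Thus $\Lambda\ge1-o_P(1)$, and the total variation distance $\mathbb E(1-\Lambda)_+$ tends to zero.

*Under $\Pi'$, few locations receive extra energy.* Apply Lemma 7.5 with $b=\pm1$, $p_b=q/2$ and $H=[-2\sqrt\lambda,2\sqrt\lambda]$. In both cases

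$$R\le n^{o(1)}\big(\sqrt n+s+nq+\sqrt{n/q}+1/q\big)\le n^{1-\gamma_{j+1}+\epsilon+o(1)}.$$

The two values of $u_i$ add up to $1-T_i$. So $T_i>1+\kappa$ forces one of them to exceed $\kappa/2$ in absolute value. Counting also the $O_P(R)$ non-null locations, w.h.p. under $\Pi'$ at most $n^{1-\gamma_{j+1}+2\epsilon}$ locations have $T_i>1+\kappa$.

The vector $T^{(j+1)}$ is bounded by $T$ and is determined by the first $j$ steps. The bound for $T^{(j+1)}$ therefore holds under $\Pi$ as well. Since $\epsilon$ was arbitrarily small, the induction is complete. □

### 7.1 PROOF OF THEOREM 4.1

Losslessness is part of Theorem 7.2. Put $x=(\sqrt{1-\beta}-\sqrt r)_+$. Then $r>\rho(\beta)$ is equivalent to $\sqrt r>\min\{x,\sqrt\beta\}$. For $r\le1-\beta$ we have $h=(\sqrt r-\min\{x,\sqrt\beta\})_+$.

**Part (i).** If $x^2<\beta$, use $\widehat{\mathcal S}=\mathcal C$ and apply Lemma 7.3 with $g$ slightly larger than $x^2$. This gives the stated exponent. When $r>1-\beta$ we have $x=0$, and we can choose $g$ with $(\sqrt r-\sqrt g)^2>1-\beta$. Then $|\mathcal S\setminus\mathcal C|<1$ w.h.p.

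If $x^2\ge\beta$, then $r>\beta$, and we use $\widehat{\mathcal S}=\{i:Y_i>\sqrt{2\beta\lambda}\}$. By (3), this rule makes $o_P(s)$ false discoveries and has $\mathrm{NDP}\le n^{-(\sqrt r-\sqrt\beta)^2+\epsilon}$ w.h.p.

**Part (ii).** Apply Lemma 7.5 under $\Pi$, with $b=a$ and $H=[-x\sqrt{2\lambda},\infty)$. Since $(x+\sqrt r)^2=1-\beta$,

$$n\Pr(Z\notin H)\le n^{1-x^2},\qquad \sup_{y\in H}\frac1{p\,\ell(y)}=n^{\beta+r+2x\sqrt r}=n^{1-x^2},$$

$$\mathbb E\big[\ell(Z)^{-1};Z\in H\big]=e^{a^2}\Pr(Z-a\in H)\le n^{2r-(\sqrt r-x)_+^2}.$$

It follows that $R=O(n^{1-\gamma})$, where

$$\gamma=\begin{cases}\min\{\beta,\ (1-\beta)/2-r\},& r<(1-\beta)/4,\\ \min\{\beta,\ x^2\},& r\ge(1-\beta)/4.\end{cases}$$

In the first case we used $x^2+r\ge(1-\beta)/2$. Note that $h=(\sqrt r-\sqrt\gamma)_+$, and that $\gamma>r$ exactly when $r<\rho(\beta)$.

Call a null location *exceptional* if $|u_i|>1/\lambda$ or $i\in\widehat{\mathcal S}$. The FDP assumption gives $|\widehat{\mathcal S}|\le4s$ w.h.p. So there are $O_P(\lambda^4n^{1-\gamma})$ exceptional locations.

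If $\gamma\le r$, fix $z\in(0,\sqrt\gamma)$ and set $y=z\sqrt{2\lambda}$. If $\gamma>r$, set $z=\sqrt r$ and $y=a+\lambda^{1/4}$. In both cases $z^2<\gamma$, and

$$\nu:=s\,\Phi(y-a)=n^{1-\beta-(\sqrt r-z)^2+o(1)}\to\infty.$$

Let $v_i=p\,\ell(Y_i)\mathbf 1_{\{\mu_i=0,\,Y_i\le y\}}$. Then

$$v_i\le p\,\ell(y)=\nu\,n^{z^2-1+o(1)}=o(1).$$

Under the ideal law the $v_i$ are iid, and their sum has mean $(1-p)\nu$. By Chebyshev's inequality, $\sum_iv_i=(1+o_P(1))\nu$. The exceptional locations contribute at most $\nu\,n^{z^2-\gamma+o(1)}=o(\nu)$ w.h.p.

Every other location with $v_i>0$ lies outside $\widehat{\mathcal S}$. Its posterior probability of being a signal component is

$$\frac{pL_i(a)}{1-p+pL_i(a)}=(1+o(1))v_i,$$

uniformly in $i$. Hence $\mathbb E\big[|\mathcal S\setminus\widehat{\mathcal S}|\bigm|\mathcal D\big]\ge(1-o_P(1))\nu$. Given $\mathcal D$, this count is a sum of independent indicators, so its variance is at most its mean. Since $|\mathcal S|=(1+o_P(1))s$, we obtain

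$$\mathrm{NDP}\ge(1-o_P(1))\,\Phi(y-a).$$

If $\gamma>r$, the right side tends to one. Otherwise, choose $z$ close enough to $\sqrt\gamma$. □

### 7.2 PROOF OF THEOREM 4.2

If $r>\beta$, threshold $Y$ as in Section 7.1. If $\max\{2^{-k},(1-\beta)/3\}<r\le\beta$, then $\max\{2^{-k},(1-\beta-r)/2\}<r$, and Lemma 7.3 applies with $x=0$. This proves the positive part.

For the converse, we first show that recovery fails when $r<\gamma_k$. Work under $\Pi$, and suppose $\mathrm{FDP}\le1/2$ w.h.p. Choose $\kappa,\epsilon>0$ with $r(1+2\kappa)+\epsilon<\gamma_k$, and freeze at level $1+\kappa$. For $i\in\mathcal S$,

$$\log\widetilde L_i(a)=a^2\widetilde T_i/2+a(\widetilde W_i-a\widetilde T_i).$$

By (6), all but $o_P(s)$ signal components therefore satisfy

$$\widetilde L_i(a)\le n^{r(1+2\kappa)}. \tag{9}$$

Say that a location is *selected* when it is first assigned energy that takes its total above $1+\kappa$, just before that observation is made. Any other member of $\widehat{\mathcal S}$ is selected at the end. At the moment of selection, the posterior probability that $i\in\mathcal S$ is at most $2p\widetilde L_i(a)$.

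By Lemma 7.6 and $\gamma_k\le\beta$, w.h.p. at most $K=\lceil5n^{1-\gamma_k+\epsilon}\rceil$ locations are selected. Order them by selection time, breaking ties by index. Among the first $K$, the expected number of signal components satisfying (9) is at most

$$2pKn^{r(1+2\kappa)}=o(s).$$

Thus $|\widehat{\mathcal S}\cap\mathcal S|=o_P(s)$, and $\mathrm{NDP}\to1$ in probability.

If $k=2$ or $\beta\ge1/4$, then $\gamma_k=\min\{\beta,2^{-k}\}$. Together with Theorem 4.1(ii), this gives the stated bound. If $k\ge3$ and $\beta<1/4$, then $2^{-k}<(1-\beta)/4$, and Theorem 4.1(ii) alone suffices. □
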